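\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title[Minimal Regret Walrasian Equilibria via Least Squares]
{Minimal Regret Walrasian Equilibria\\ via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study combinatorial markets in which every player chooses among
finitely many bundles, each within the supply and one of them empty.
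Duguet, Harks, Schmidt, and Schwarz showed that the least total regret of
a feasible allocation under market-clearing prices equals its gap in a
configuration LP that keeps only the binding capacities. Their proof rests
on strong linear programming duality. We give a short proof of the full
theorem that invokes no duality theorem, theorem of the alternative, or
separation theorem. The prices are obtained by minimizing one sum of
squares, and the empty allocation guarantees that a minimizer exists. If
the minimum were positive, the residuals would form a solution of the
configuration LP that is better than its optimum.
\end{abstract}

\keywords{Combinatorial markets, Walrasian equilibria, Regret,
Configuration LP, Least squares}

\maketitle

\section{Introduction}

In a combinatorial market, indivisible items with supply $u\in\Z_+^m$ are
offered to $n$ players with quasi-linear utilities. An allocation and a
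vector of nonnegative item prices form a \emph{Walrasian equilibrium} if
\begin{enumerate}
\item no item is allocated beyond its supply,
\item no player prefers another bundle at these prices, and
\item every item that is not sold out has price zero.
\end{enumerate}
With indivisible items, these requirements can be incompatible.
\citet{DHSS} therefore keep (a) and (c) and measure the failure of (b) by
the \emph{regret}, i.e., the total utility that the players would gain by
switching to their best bundles. Their main theorem determines the least
regret at which a given allocation can be priced. The purpose of this note
is to prove that theorem from first principles.

\subsection{Our Results}

Suppose that every player has finitely many bundles, each within the
supply, including an empty bundle of value zero. The valuations are
otherwise arbitrary. For a feasible allocation $x$, let $\pi(x)$ be its
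welfare, and let $\pi_x^{\LP}$ be the largest welfare of a fractional
allocation that respects the capacities of the items sold out at $x$. We
reprove the following result of \citet[Theorem~3.3 and Corollaries~3.4
and~3.5]{DHSS}.

\begin{informal}[and Corollary~\ref{cor:existence} -- Informal]
\hfill
\begin{enumerate}
\item The regret of a feasible allocation $x$ at market-clearing prices is
a Lagrangian duality gap. Its minimum over these prices exists, equals
$\pi_x^{\LP}-\pi(x)$, and is attained exactly at the dual optimal prices.
\item Regret at most $\Delta$ is achievable if and only if
$\pi_x^{\LP}-\pi(x)\le\Delta$ for some feasible $x$. In this case, the
classical additive integrality gap is at most $\Delta$.
\end{enumerate}
\end{informal}

\subsubsection*{The Argument}
The only difficulty is to find prices with regret at most
$\pi_x^{\LP}-\pi(x)$. For every strategy profile, we record by how much the
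players' total gain from switching to it exceeds this target, and we choose
the prices that minimize the sum of the squared excesses. Suppose that some
excess remains, and draw a profile with probability proportional to its
excess. The first-order conditions say that this lottery is feasible for
the configuration LP and that its expected payment equals the payment at
$x$. Its expected gain over $x$ is thus a gain in welfare, and it exceeds
the target. This contradicts the definition of $\pi_x^{\LP}$.

\subsubsection*{What Is Simplified}
The original proof identifies the Lagrangian dual function with that of the
configuration LP. It then takes the existence of optimal prices and their
value from strong LP duality. That deduction is brief because the cited
theorem contains the difficulty. A standard route to it shows that finitely
generated cones are closed, separates a point from such a cone to get
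Farkas' lemma, and derives duality from that lemma. Our proof replaces this
whole chain by two paragraphs, namely Steps~3 and~4 in
Section~\ref{sec:char}. They use only two facts from calculus: a continuous
coercive function on a nonempty closed subset of $\R^m$ has a minimizer,
and derivatives at a minimizer are nonnegative in feasible directions.

\subsection{Related Work}

\subsubsection{Equilibria and Linear Programming}
\citet{BM97} characterize the existence of exact Walrasian equilibria by
the configuration LP. The equality of a Lagrangian dual and a convexified
primal problem is classical; see \citet{Geoffrion74}. In electricity
pricing, lost opportunity costs are expressed as a duality gap by
\citet{GHP07}. The allocation-dependent choice of constraints is due to
\citet{DHSS}. We use their model and notation, and Step~1 of our proof and
the derivation of Corollary~\ref{cor:existence} are theirs. Step~2 is the
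usual weak duality estimate.

\subsubsection{Least Squares and Linear Inequalities}
Reading a certificate of infeasibility off least-squares residuals is a
known idea. \citet{Han80} studies least-squares solutions of linear
inequalities. The work closest to our method is by \citet{CHP17}, who prove
that such solutions exist and use them to obtain theorems of the
alternative. For a general system, the objective need not be coercive, so
the existence of a minimizer requires a separate argument. The same
obstacle appears in elementary proofs of Farkas' lemma, where \citet{Dax97}
overcomes it by an active-set method and \citet{Kager22} by representations
of minimal support. Our observation is that it disappears for the pricing
inequalities of a market, since the summand of the empty allocation already
bounds the prices. The empty allocation thus plays the familiar role of a
Slater point. We do not claim a new proof of LP duality in general.

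\subsubsection{Quadratic Potentials in Games}
The sum of squared positive excess payoffs is the potential used by
\citet{BvN50} to solve symmetric zero-sum games. Probabilities proportional
to positive regrets are the basis of regret matching \citep{HM00}. We use
the same potential and the same weights, but only at a minimizer, so no
dynamics have to be analyzed.

\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the players and $R=\{1,\dots,m\}$ the resources,
with capacities $u\in\Z_+^m$. Player $i$ has a finite set of bundles
$X_i\subset\Z_+^m$ and a valuation $\pi_i:X_i\to\R$. As in
\citet[Section~2]{DHSS}, the standing assumptions are
\begin{equation}\label{eq:assumptions}
0\in X_i,\qquad \pi_i(0)=0,\qquad z_i\le u\ \text{ for all }z_i\in X_i
\qquad(i\in N).
\end{equation}
A profile $z\in X:=X_1\times\dots\times X_n$ has \emph{load}
$\ell(z):=\sum_{i}z_i$ and \emph{welfare} $\pi(z):=\sum_i\pi_i(z_i)$. The
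feasible allocations form the set $X(u):=\{x\in X:\ell(x)\le u\}$. For
$x\in X(u)$, the binding resources and the market-clearing prices are
\begin{align*}
R^=(x)&:=\{j\in R:\ell_j(x)=u_j\},\\
\Lambda(x,u)&:=\{\lambda\in\R_+^m:\lambda_j=0\text{ for all }
j\notin R^=(x)\}.
\end{align*}
The \emph{regret} of $x$ at prices $\lambda$ is
\[
\Reg(x,\lambda):=\sum_{i\in N}\Bigl(\max_{z_i\in X_i}
\{\pi_i(z_i)-\lambda^\top z_i\}
-\bigl(\pi_i(x_i)-\lambda^\top x_i\bigr)\Bigr).
\]

\begin{definition}[Regret Equilibria]
For $\Delta\ge0$, a \emph{$\Delta$-regret Walrasian equilibrium} consists
of $x\in X(u)$ and $\lambda\in\Lambda(x,u)$ with
$\Reg(x,\lambda)\le\Delta$.
\end{definition}

\section{Characterizing Regret Equilibria by Least Squares}
\label{sec:char}

Fix $x\in X(u)$. Every $\lambda\in\Lambda(x,u)$ satisfies
$\lambda^\top\ell(x)=\lambda^\top u$. Hence, the $x$-parameterized
Lagrangian of \citet{DHSS} and its dual function can be written as
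\[
L_x(z,\lambda):=\pi(z)+\lambda^\top\bigl(u-\ell(z)\bigr),\qquad
\mu_x(\lambda):=\max_{z\in X}L_x(z,\lambda),
\]
and their dual problem is
\begin{equation}\tag{$\mathrm{D}(x)$}\label{D}
\min_{\lambda\in\Lambda(x,u)}\ \mu_x(\lambda).
\end{equation}
A \emph{fractional allocation} $\alpha=(\alpha_i)_{i\in N}$ consists of a
probability distribution $\alpha_i$ on $X_i$ for every player. Let
$\pi(\alpha)$ and $\ell(\alpha)$ be the expected welfare and load of a
random profile with marginals $\alpha_i$. Both depend only on these
marginals, because $\pi$ and $\ell$ are sums over the players. The
$x$-parameterized \emph{configuration LP} is
\begin{equation}\tag{$\LP(x)$}\label{LP}
\pi_x^{\LP}:=\max_\alpha\ \bigl\{\pi(\alpha):\ell_j(\alpha)\le u_j
\text{ for all }j\in R^=(x)\bigr\}.
\end{equation}
Its feasible set is compact and contains the point masses given by $x$.
Imposing the constraints for all $j\in R$ yields the classical
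configuration LP, with value $\pi^{\LP}\le\pi_x^{\LP}$.

\begin{definition}[Duality and Integrality Gaps]
The parameterized duality and integrality gaps at $x$ are
\[
\gamma_x(x,\lambda):=\mu_x(\lambda)-\pi(x)\qquad\text{and}\qquad
\iota_x(x):=\pi_x^{\LP}-\pi(x).
\]
The classical integrality gap is
$\iota^*:=\pi^{\LP}-\max_{z\in X(u)}\pi(z)$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.3]{DHSS}}]\label{thm:main}
Consider a market as in Section~\ref{sec:model} and let $x\in X(u)$. Then,
\[
\Reg(x,\lambda)=\gamma_x(x,\lambda)\ge\iota_x(x)
\qquad\text{for all }\lambda\in\Lambda(x,u).
\]
The following properties of $\lambda^*\in\Lambda(x,u)$ are equivalent, and
some $\lambda^*$ has them.
\begin{enumerate}
\item $\lambda^*$ minimizes $\Reg(x,\cdot)$ over $\Lambda(x,u)$.
\item $\lambda^*$ is optimal for \eqref{D}.
\item $\Reg(x,\lambda^*)=\iota_x(x)$.
\end{enumerate}
\end{theorem}

We first record what this means for the existence of equilibria.

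\begin{corollary}[{\citealp[Corollaries~3.4 and~3.5]{DHSS}}]
\label{cor:existence}
For $\Delta\ge0$, a market as in Section~\ref{sec:model} has a
$\Delta$-regret Walrasian equilibrium if and only if
$\iota_x(x)\le\Delta$ for some $x\in X(u)$. In this case,
$\iota^*\le\Delta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the least regret at $x$ is attained and equals
$\iota_x(x)$. Moreover, $\iota^*\le\pi^{\LP}-\pi(x)\le\iota_x(x)$ for every
$x\in X(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Lambda:=\Lambda(x,u)$ and $v:=\pi_x^{\LP}$.

\smallskip\noindent
\emph{Step 1: The identity.}
Since $X$ is a product, every $\lambda\in\Lambda$ satisfies
\[
\Reg(x,\lambda)
=\max_{z\in X}\{\pi(z)-\lambda^\top\ell(z)\}-\pi(x)+\lambda^\top u
=\mu_x(\lambda)-\pi(x).
\]
All remaining claims therefore follow once we show that $\mu_x\ge v$ on
$\Lambda$ and that $\mu_x(\bar\lambda)\le v$ for some
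$\bar\lambda\in\Lambda$.

\smallskip\noindent
\emph{Step 2: The lower bound.}
Let $\alpha$ be optimal for \eqref{LP} and $\lambda\in\Lambda$. Averaging
$L_x(z,\lambda)$ over independent draws $z_i\sim\alpha_i$ gives
$\mu_x(\lambda)\ge\pi(\alpha)+\lambda^\top(u-\ell(\alpha))\ge v$.

\smallskip\noindent
\emph{Step 3: The prices.}
With $(a)_+:=\max\{a,0\}$, let $\bar\lambda$ minimize
\[
\Phi(\lambda):=\frac12\sum_{z\in X}\bigl(L_x(z,\lambda)-v\bigr)_+^2
\]
over $\Lambda$. Such a minimizer exists. Indeed, by
\eqref{eq:assumptions}, a resource with $u_j=0$ occurs in no bundle, so its
price does not affect $\Phi$ and may be fixed at zero. In the other prices,
the continuous function $\Phi$ is coercive on $\Lambda$, because the
profile $z=0$ contributes $\frac12(\lambda^\top u-v)_+^2$.

\smallskip\noindent
\emph{Step 4: The residuals vanish.}
Put $w_z:=(L_x(z,\bar\lambda)-v)_+$. As $\frac12(a)_+^2$ has derivative
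$(a)_+$, the gradient of $\Phi$ at $\bar\lambda$ is
\[
g=\sum_{z\in X}w_z\bigl(u-\ell(z)\bigr).
\]
Within $\Lambda$, the price of a binding resource can be raised, and a
positive price can also be lowered. Minimality thus yields
\begin{equation}\label{eq:foc}
g_j\ge0\ \text{ for all }j\in R^=(x)\qquad\text{and}\qquad
\bar\lambda^\top g=0.
\end{equation}
Suppose that $W:=\sum_zw_z>0$. Draw the profile $z$ with probability
$w_z/W$ and let $\alpha$ be the marginals, so that $g=W(u-\ell(\alpha))$.
By \eqref{eq:foc}, $\alpha$ is feasible for \eqref{LP} and
\[
\pi(\alpha)=\pi(\alpha)+\bar\lambda^\top\bigl(u-\ell(\alpha)\bigr)
=\sum_{z\in X}\frac{w_z}{W}\,L_x(z,\bar\lambda)>v,
\]
since only profiles with $L_x(z,\bar\lambda)>v$ have positive weight. This
contradicts $v=\pi_x^{\LP}$. Hence, all $w_z$ are zero, i.e.,
$\mu_x(\bar\lambda)\le v$.
\end{proof}

\begin{remark}[Arbitrary Targets]\label{rem:target}
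Steps~3 and~4 use the value of $v$ only for the final contradiction. We may
therefore run them with $v=\pi(x)+\Delta$ for any $\Delta\ge0$. For every
minimizer $\bar\lambda$ of $\Phi$, either $(x,\bar\lambda)$ is a
$\Delta$-regret Walrasian equilibrium, or the normalized residuals give a
feasible solution of \eqref{LP} with welfare above $\pi(x)+\Delta$. The
latter certifies that no market-clearing prices achieve regret at most
$\Delta$ at $x$. Since $\Phi$ has $|X|$ summands, we make no claim about
running time.
\end{remark}

We close with an illustration of both outcomes on a reduced version of the
triangle market in \citet[Example~2.3]{DHSS}.

\begin{example}
Take three resources of capacity one. Players $1$, $2$, and $3$ each have
one nonempty bundle, namely $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, of value
one. We encode a profile by $(a,b,c)\in\{0,1\}^3$, indicating who is
served. For $x=(1,0,0)$, we have $R^=(x)=\{1,2\}$, and the prices
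$\bar\lambda=(2/3,2/3,0)$ give
\[
L_x\bigl((a,b,c),\bar\lambda\bigr)=(4-a+b+c)/3.
\]
For $\Delta=1/2$, i.e., $v=3/2$, the residual is $1/2$ at $(0,1,1)$, it is
$1/6$ at each of $(0,1,0)$, $(0,0,1)$, and $(1,1,1)$, and it is zero
elsewhere. The resulting lottery serves the players with probabilities
$(1/6,5/6,5/6)$. It puts load one on both binding resources, so
$g_1=g_2=0$ and $\bar\lambda$ minimizes the convex function $\Phi$ over
$\Lambda(x,u)$. Its welfare $11/6>3/2$ certifies that regret $1/2$ is
impossible at $x$.

For $\Delta=1$, all residuals at $\bar\lambda$ vanish, so $(x,\bar\lambda)$
is a $1$-regret equilibrium. This is best possible at $x$, because
$(0,1,1)$ is feasible for \eqref{LP} and has welfare two.
\end{example}

\end{document}
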